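# Influence function and efficiency of robust optimal transportation estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the transportation cost at a level $2\lambda$ gives the robust Wasserstein distance $W^{(\lambda)}$. The estimators that minimize it, either directly (MRWE) or on average over synthetic samples of size $m$ (MERWE), are known to be consistent. Their influence function and efficiency have been unknown, which has ruled out the usual ways of tuning a robust method. We develop this theory for univariate data, allowing an infinite mean. First, when $m/n\to0$ slowly enough, the MERWE has a bounded influence function for every $\lambda$. Second, as $\lambda\to0$, it becomes equivalent to the minimum density power divergence estimator with exponent $1/2$, although it never evaluates a density. Third, for vanishing $\lambda$, larger synthetic samples are harmful: they add an independent Gaussian error, whose size is governed by a universal increasing function of $m/n$. Fourth, the influence function describes the effect of $O(\sqrt n)$ adversarial outliers on a suitably tuned MERWE, whereas $o(\sqrt n)$ outliers destroy the root-$n$ rate of the MRWE with vanishing $\lambda$. Fifth, with a ground distance based on ranks, the MERWE attains the Cramér–Rao bound, in any dimension.

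## 1. Introduction

### 1.1. Related literature

Minimum Wasserstein estimation was introduced by Bassetti, Bodini and Regazzini [2] and developed by Bernton et al. [6]. It only requires simulation from the model, but it is sensitive to outliers and needs moment conditions. Several robust versions of optimal transportation have been proposed in response [1, 22, 24]. The ROBOT problem of Mukherjee et al. [22] amounts to truncating the cost.

Ma, Liu, La Vecchia and Lerasle [21] based an estimation method on the resulting distance $W^{(\lambda)}$, a rescaled bounded Lipschitz metric [12]. They defined the minimum robust Wasserstein estimator (MRWE) and the minimum expected robust Wasserstein estimator (MERWE), and proved existence and consistency. They introduce the MERWE as a computable substitute for the MRWE, which it approaches as $m\to\infty$.

A robust estimator is normally assessed and tuned through its influence function [16]. Ma et al. observe in [21, Section 6] that none is available for their estimators, and they select $\lambda$ from concentration bounds instead. Jacobs et al. [18] tune a related estimator by a heuristic rule and quantify its uncertainty by the bootstrap.

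Existing limit theorems do not fill this gap. For $W_1$ on the line [6], and for its sliced and smoothed variants [23, 14], the limit is the minimizer of a non-Hilbertian norm of a shifted Gaussian process. Such a limit is in general neither linear nor Gaussian. García Trillos, Jaffe and Sen [13] show that quadratic Wasserstein projections are optimal for a criterion other than variance. Nietert, Cummings and Goldfeld [25] give minimax risk bounds for robust distribution estimation. Influence functions have recently been obtained for transport quantiles [15] and for Huber-type barycenters [8].

Outside optimal transportation, much more is known. Minimum Hellinger distance estimators are efficient [5], and minimum total variation estimators have nearly minimax bias [11]; see also [3]. The density power divergences of Basu, Harris, Hjort and Jones [4] give a standard family of robust estimators, which weight the likelihood score by a power $f_\theta^\alpha$ of the model density.

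### 1.2. Our contributions

We obtain the influence function and the limit law of the estimators of [21] on the real line. The main result, Theorem 4.4, identifies ROBOT estimation at small $\lambda$ with density power divergence estimation at $\alpha=1/2$, up to an independent Gaussian error. This error vanishes if and only if $m=o(n)$. Hence the MERWE is strictly better than the MRWE that it was meant to approximate. Theorem 4.5 gives the influence function for fixed $\lambda$.

Under contamination, the two estimators differ even in rate. Theorem 5.2 shows that the linear expansion of the MERWE survives $O(\sqrt n)$ arbitrary outliers, while $o(\sqrt n)$ outliers can move the MRWE by an unbounded number of standard errors.

The limit theorems need no smoothness of the density in the sample variable. They therefore extend to multivariate data ordered along a space-filling curve. With ranks, they give a likelihood-free estimator that is fully efficient (Theorem 4.7).

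The proofs use two facts about the optimal dual potential. It regenerates, because a simple local pattern in the data fixes its value at a point. Moreover, averaging over a synthetic sample acts on it as the Ornstein–Uhlenbeck semigroup, which removes its nonlinear part when $m=o(n)$.

We do not treat the Euclidean ground distance in dimension two or more. We do not claim that our range of $(\lambda,m)$ is the largest possible. As in the theory of [21], the expectation defining the MERWE is exact, so Monte Carlo error is not included. All proofs are in the Appendix.

## 2. Robust optimal transport on the line

### 2.1. Key notions

For probability measures $\mu,\nu$ on $\mathbb R$, let
$$W^{(\lambda)}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\min\{|x-y|,2\lambda\}\,d\pi(x,y),$$
where $\Pi(\mu,\nu)$ is the set of couplings. Let $\mathcal L_\lambda$ be the set of $(1/\lambda)$-Lipschitz functions with values in $[-1,1]$. The duality theorem [21, Th. 2.1] states that
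$$W^{(\lambda)}(\mu,\nu)=\lambda\|\mu-\nu\|,\qquad \|\sigma\|:=\sup_{\psi\in\mathcal L_\lambda}\int\psi\,d\sigma .$$

We write $|\sigma|$ for the variation of a signed measure $\sigma$, and $g\mu$ for the measure with density $g$ with respect to $\mu$. We identify a measure with its distribution function. For a càdlàg function $Y$ on $D=[a,b]$, put
$$\int_D\psi\,dY=\psi(b)Y(b)-\psi(a)Y(a)-\int_a^bY\psi'\,dx,\qquad \|Y\|_D=\sup_{\psi\in\mathcal L_\lambda}\int_D\psi\,dY. \tag{2.1}$$
These quantities depend only on the increments of $Y$, and
$$\|Y\|_D\le(2+|D|/\lambda)\sup_D|Y|. \tag{2.2}$$

**Lemma 2.1.** *(i) Among the maximizers in (2.1), viewed as functions on $D$, there are a greatest and a least one. Their average $\psi_D[Y]$ is a maximizer. It satisfies $\psi_D[cY]=\operatorname{sign}(c)\psi_D[Y]$, and $\psi_D[Y+\nu]\ge\psi_D[Y]$ for every finite positive measure $\nu$.*

*(ii) If $a<b$ and $b+2\lambda\le c$, then*
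$$0\le\|Y\|_{[a,b]}+\|Y\|_{[b,c]}-\|Y\|_{[a,c]}\le2\|Y\|_{[b,b+2\lambda]}.$$
*The mirror inequality also holds. For finite measures, $a$ and $c$ may be infinite.*

Following the terminology of adversarial networks, we call $\psi_D[Y]$ the *critic* of $Y$.

### 2.2. Locality of the critic

An interval $[\alpha,\beta]$ of length at least $6\lambda$ is a *ramp* for $Y$ if
$$\sup_{[\alpha,\alpha+3\lambda]}Y<\inf_{[\beta-3\lambda,\beta]}Y .$$

**Lemma 2.2.** *Let $[\alpha,\beta]$ be a ramp. There is a point $z\in[\alpha+3\lambda,\beta-3\lambda]$, depending only on the increments of $Y$ on the ramp, such that every maximizer on every $D\supset[\alpha,\beta]$ satisfies $\psi(z)=1$.*

The maximization problem therefore splits at $z$. The critic on one side of a ramp does not depend on $Y$, or on the extent of $D$, on the other side. This property comes from the truncation of the cost.

## 3. The critic of a Gaussian noise

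### 3.1. A universal function

Let $B$ be a two-sided standard Brownian motion, and write $B(\phi)=\int\phi\,dB$. Almost surely, $B$ has ramps arbitrarily far in both directions. Thus
$$\psi^\circ_\lambda(x)=\lim_{L\to\infty}\psi_{[-L,L]}[B](x)$$
exists and is a stationary process. Put $\Psi=\psi_1^\circ$, let $\Psi_q$ be its component in the $q$-th Wiener chaos, and define $\sigma_q\ge0$ and $\kappa$ by
$$\sigma_q^2=\int_{\mathbb R}\mathrm E[\Psi_q(0)\Psi_q(v)]\,dv,\qquad \kappa(\tau)=\sigma_1^{-2}\sum_{q\ge1}\tau^{q-1}\sigma_q^2,\quad \tau\in[0,1].$$
The critic is odd in $B$, so only odd $q$ contribute.

For $\phi\in L^1\cap L^2(dx)$, let $T_\lambda(\phi)=\lambda^{-1/2}\int\psi_\lambda^\circ\phi\,dx$. Let $T^\perp_\lambda(\phi)$ be what remains after removing its first chaos. Finally, put
$$P_\tau H(B)=\mathrm E'H(\sqrt\tau B+\sqrt{1-\tau}\,B'),$$
where $\mathrm E'$ integrates over an independent copy $B'$.

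**Theorem 3.1.** *(i) We have $\sigma_1>0$ and $0<\sum_{q\ge3}\sigma_q^2<\infty$. Hence $\kappa$ is finite and strictly increasing, with $\kappa(0)=1$.*

*(ii) As $\lambda\to0$, $T_\lambda(\phi)-T_\lambda^\perp(\phi)\to\sigma_1B(\phi)$ in $L^2$. If also $\tau\to\tau_*>0$, then*
$$\tau^{-1/2}P_\tau T^\perp_\lambda(\phi)\Rightarrow\mathcal N\Big(0,\ \sigma_1^2(\kappa(\tau_*)-1)\int\phi^2dx\Big).$$
*The convergence is joint with any finite family of Wiener integrals of $B$, and the limit is independent of them.*

### 3.2. Linear response

Let $\mu$ have distribution function $F$ and a density $f\le M$. Define
$$\mathbb W(g)=B(g\sqrt f),\qquad Z=\mathbb W(1),\qquad \mathbb G=\mathbb W-Z\mu.$$
Then $\mathbb W$ is a white noise with intensity $\mu$, and $\mathbb G$ is a $\mu$-Brownian bridge independent of $Z$. We identify both with their cumulative paths. The notation $D\uparrow\mathbb R$ means that $D$ eventually contains every compact set.

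**Theorem 3.2.** *Let $g,h\in L^2(\mu)$. Along any sequence with $\lambda\to0$, $D\uparrow\mathbb R$ and $r\in[0,1]$,*
$$\lambda^{-1/2}\int_D\psi_D[\mathbb G+rh\mu]\,g\,d\mu=\sigma_1\mathbb G(g\sqrt f)+\sigma_1r\int gh\sqrt f\,d\mu+T_\lambda^\perp(gf)+o_{\rm P}(1).$$
*All terms are bounded in $L^2$.*

## 4. Limit theory for minimum $W^{(\lambda)}$ estimation

### 4.1. Estimators and assumptions

Let $\{\mu_\theta:\theta\in\Theta\subset\mathbb R^{d_\theta}\}$ be a model on $\mathbb R$. Let $X_1,\dots,X_n$ be i.i.d. from $\mu=\mu_{\theta_0}$, with $\theta_0$ interior to $\Theta$, and let $\hat\mu_n$ be their empirical measure. Let $\hat\mu_{\theta,m}$ be the empirical measure of an independent sample of size $m$ from $\mu_\theta$, with $\hat\mu_{\theta,\infty}=\mu_\theta$. Writing $\mathrm E_m$ for expectation over that sample, set
$$C_n(\theta)=\lambda^{-1}\mathrm E_mW^{(\lambda)}(\hat\mu_n,\hat\mu_{\theta,m})=\mathrm E_m\|\hat\mu_n-\hat\mu_{\theta,m}\|.$$

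The estimator $\hat\theta_n$ is any measurable point with $C_n(\hat\theta_n)\le\inf_\Theta C_n+1/n$. It is the MERWE for finite $m$ and the MRWE for $m=\infty$. Both $\lambda$ and $m$ may depend on $n$. We put $\tau_n=m/(m+n)$, with $\tau_n=1$ if $m=\infty$.

**Assumption 4.1.** There is $s\in L^2(\mu)^{d_\theta}$, with $\mathcal I=\int ss^\top d\mu$ nonsingular, such that as $t\to0$,
$$|\mu_{\theta_0+t}-\mu-t^\top s\,\mu|(\mathbb R)=O(|t|^2),\qquad\int\big(\sqrt{d\mu_{\theta_0+t}}-\sqrt{d\mu}\big)^2=O(|t|^2).$$

**Assumption 4.2.** If $\mu_{\theta_j}\to\mu$ weakly, then $\theta_j\to\theta_0$.

**Assumption 4.3.** The law $\mu$ has a density $f\le M$, and $\int|x|^ad\mu<\infty$ for some $a>0$. The sequence $\lambda_n$ is bounded, and $\tau_n\lambda_n\ge n^{-\gamma}$ for large $n$, for some $0<\gamma<a/(4+4a)$.

Assumption 4.1 implies $\int s\,d\mu=0$. In a regular model, $s$ is the score and $\mathcal I$ the Fisher information. The conditions on the model hold for the normal, Student and symmetric stable location–scale families.

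### 4.2. Statistical guarantees

Define
$$J=\int ss^\top f^{3/2}dx,\qquad K=\int ss^\top f^2dx,\qquad\xi=\int sf^{3/2}dx,$$
and
$$\mathrm{IF}_0(x)=J^{-1}\big(s(x)\sqrt{f(x)}-\xi\big).$$
This is the influence function of the minimum density power divergence estimator with $\alpha=1/2$ [4].

**Theorem 4.4 (Vanishing $\lambda$).** *Suppose that Assumptions 4.1–4.3 hold, $\lambda_n\to0$ and $\tau_n\to\tau_*\in[0,1]$. Then*
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathrm{IF}_0(X_i)+U_n,\qquad U_n\Rightarrow\mathcal N\big(0,(\kappa(\tau_*)-1)J^{-1}KJ^{-1}\big),$$
*where $U_n$ is asymptotically independent of $n^{-1/2}\sum_ig(X_i)$ for every centered, square integrable, vector-valued $g$. In particular,*
$$\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N\big(0,\ J^{-1}(\kappa(\tau_*)K-\xi\xi^\top)J^{-1}\big),$$
*and $\hat\theta_n$ is asymptotically linear if and only if $m=o(n)$.*

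The exponent $1/2$ has an intuitive explanation. For small $\lambda$, the criterion resembles an $L^1$ distance between densities averaged over windows of length $\lambda$. The sampling noise in a window is proportional to $\sqrt f$, as in $L^1$ density estimation [10]. Noise rounds off the corner of the absolute value, leaving a quadratic loss with weight $f^{-1/2}$. If the noise comes mainly from the data, the rounding is itself random and produces $U_n$. If it comes mainly from the synthetic sample, $\mathrm E_m$ averages this randomness out.

The same averaging gives an influence function at every fixed $\lambda$. Let $D_b=[-b,b]$ and
$$\phi_{\lambda,b}(x)=1_{D_b}(x)\,\mathrm E\big[\psi_{D_b}[\mathbb G](x)\,\mathbb G(s)\big].$$

**Theorem 4.5 (Fixed $\lambda$).** *Suppose that Assumptions 4.1–4.3 hold, $\lambda>0$ is fixed and $m=o(n)$. As $b\to\infty$, the functions $\phi_{\lambda,b}-\int\phi_{\lambda,b}\,d\mu$ converge on the support of $\mu$ to a bounded Lipschitz function $\phi_\lambda$. The matrix $J_\lambda=\int\phi_\lambda s^\top d\mu$ is symmetric and positive definite. With $\mathrm{IF}_\lambda=J_\lambda^{-1}\phi_\lambda$,*
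$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathrm{IF}_\lambda(X_i)+o_{\rm P}(1).$$
*Moreover, $\mathrm{IF}_\lambda\to\mathrm{IF}_0$ in $L^2(\mu)$ as $\lambda\to0$.*

### 4.3. Other sample spaces and ranks

Let $\mathcal X$ be a Polish space and $G:\mathcal X\to\mathbb R$ a Borel injection. Using the ground distance $|G(x)-G(y)|$ is the same as applying the univariate method to the $G(X_i)$. Assumption 4.1 passes to the image model. Assumption 4.2 holds for the image model if, for instance, $\Theta$ is compact and $\theta\mapsto\mu_\theta$ is injective and continuous in total variation.

On $[0,1]^d$, one can take $G$ to be a right inverse of the Hilbert curve. This ordering was proposed in [7] to speed up computation. Since $G$ preserves Lebesgue measure, Theorem 4.4 then holds with the same formulas, with $f$ the $d$-dimensional density and any $\gamma<1/4$.

The weight $\sqrt f$ disappears when the data are uniform, and ranks achieve this without knowledge of $f$. Let $F_n$ be the empirical distribution function of the observed data, after applying $G$ if necessary. The *rank estimator* $\hat\theta_n^{\rm rk}$ is defined as in Section 4.1, with ground distance $|F_n(x)-F_n(y)|$.

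**Theorem 4.6 (Efficiency).** *Suppose that $\mu$ is atomless and that Assumptions 4.1 and 4.2 hold. Let $\lambda_n\to0$, $\tau_n\to\tau_*$, and $\tau_n\lambda_n\ge n^{-\gamma}$ for large $n$, with $0<\gamma<1/6$. Then*
$$\sqrt n(\hat\theta_n^{\rm rk}-\theta_0)\Rightarrow\mathcal N(0,\kappa(\tau_*)\,\mathcal I^{-1}).$$
*If $m=o(n)$, then $\sqrt n(\hat\theta_n^{\rm rk}-\theta_0)=n^{-1/2}\sum_i\mathcal I^{-1}s(X_i)+o_{\rm P}(1)$.*

The efficiency $1/\kappa(\tau_*)$ is thus the same for all such models and in all dimensions. No tail condition is needed.

## 5. Sensitivity to outliers

We now use the $O\cup I$ framework of [21]. The estimators are computed from $\tilde X_1,\dots,\tilde X_n$, where $\tilde X_i=X_i$ for $i\in I$ and the values with $i\in O$ are arbitrary. Unless stated otherwise, both $O$ and the outliers may depend on the whole sample and on extra randomness.

**Assumption 5.1.** The density $f$ is Lipschitz, $|s|\in L^6(\mu)$, and $s\sqrt f$ is continuous and vanishes at infinity.

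The examples of Section 4.1 satisfy this assumption.

**Theorem 5.2.** *Suppose that Assumptions 4.1–4.3 and 5.1 hold and that $\lambda_n\to0$.*

*(i) If $m=o(n\lambda_n^{3/2})$, then for every contamination with $|O|=O(\sqrt n)$,*
$$\hat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\mathrm{IF}_0(\tilde X_i)+o_{\rm P}(n^{-1/2}).$$

*(ii) If $m=\infty$, there is a contamination with $|O|=o(\sqrt n)$ under which $\sqrt n\,|\hat\theta_n-\theta_0|\to\infty$ in probability.*

Part (i) determines the worst effect of contamination exactly. For a scalar parameter, replacing the first $\lfloor r\sqrt n\rfloor$ observations can shift the limit law by any amount below $r\sup|\mathrm{IF}_0|$, and by no more than this value.

Truncation of the cost is described in [21] as hard rejection. Part (i) shows that the resulting estimator nevertheless downweights outliers gradually.

For a fixed fraction of outliers, a vanishing $\lambda$ recovers the total variation guarantee of Donoho and Liu [11]. Write $\mathrm{TV}(\mu,\nu)=\frac12|\mu-\nu|(\mathbb R)$.

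**Proposition 5.3.** *Let $\Theta$ be compact and $\theta\mapsto\mu_\theta$ continuous in total variation. Let $O$ be nonrandom, with $|O|\le\varepsilon n$ and $\varepsilon<1/2$. Under the hypotheses of Theorem 4.4,*
$$\mathrm{TV}(\mu_{\hat\theta_n},\mu)\le2\varepsilon+o_{\rm P}(1).$$
*The same holds for $\hat\theta_n^{\rm rk}$ under the hypotheses of Theorem 4.6.*

## 6. Choice of $\lambda$ and $m$ via the influence function

By Theorem 4.5, the asymptotic covariance at a fixed $\lambda$ is $\int\mathrm{IF}_\lambda\mathrm{IF}_\lambda^\top d\mu$. Values of $\lambda$ can therefore be compared by their efficiency at the model, as is done for Huber's constant.

The efficiency does not collapse as $\lambda\to0$. It tends to the efficiency of $\mathrm{IF}_0$, which direct integration gives as follows at the standard parameter values.

| Parameter | $\mathrm{IF}_0(x)$ | Efficiency | Gross-error sensitivity |
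|---|---|---|---|
| Normal mean | $(3/2)^{3/2}\,x\,e^{-x^2/4}$ | 0.838 | 1.58 |
| Normal standard deviation | $(3/2)^{1/2}(x^2-1)e^{-x^2/4}+1/3$ | 0.731 | 1.74 |
| Cauchy location | $(15\pi/8)\,x\,(1+x^2)^{-3/2}$ | 0.922 | 2.27 |

Within the range of Theorem 4.4, the limit law does not depend on how fast $\lambda_n$ vanishes. For example, $\lambda_n=1/\log n$ and $m=\lceil n/\log^2n\rceil$ meet the tuning conditions of Theorems 4.4, 4.6 and 5.2(i) for every $a>0$.

For small $\lambda$, simulations are better spent on many synthetic samples smaller than the data set than on a few large ones. The inequality $\kappa(\tau)-1\le\tau^2(\kappa(1)-1)$ quantifies this: $m=n/9$ already removes at least 99% of the excess variance of the MRWE. We do not have a closed form for $\kappa(1)$.

## Appendix

### A.1. Standard tools

The constants $c,C>0$ may change from line to line. We use the following results.

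**(T1) Strong approximation** [20]. For an i.i.d. sample of size $n\ge2$ from any distribution function $F$, there is a Brownian bridge $\mathbb G$ for that law, on an enlarged probability space, with
$$\mathrm E\sup|F_n-F-n^{-1/2}\mathbb G|\le C n^{-1}\log n .$$
The constant is absolute. Approximation by step functions gives $\sqrt n\int g\,d(\hat\mu_n-\mu)=\mathbb G(g)+o_{\rm P}(1)$ for $g\in L^2(\mu)$.

**(T2) Cameron–Martin formula** [19]. For $h\in L^2(\mu)$, the law of $\mathbb W+h\mu$ has density $\exp\{\mathbb W(h)-\frac12\int h^2d\mu\}$ with respect to that of $\mathbb W$. The same holds for $B$ with Lebesgue measure, and for $\mathbb G$ when $\int h\,d\mu=0$.

**(T3) Mehler's formula** [19]. The operator $P_\tau$ multiplies the $q$-th chaos by $\tau^{q/2}$. Chaos projections commute with conditioning on the increments in an interval.

**(T4) Central limit theorem** [17]. Normalized sums of a centered, stationary, finitely dependent sequence of random vectors with finite third moments are asymptotically Gaussian.

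**(T5) Convexity lemma** [26]. If random convex functions on $\mathbb R^{d_\theta}$ converge pointwise in probability to a finite deterministic function, they converge uniformly in probability on compact sets.

### A.2. Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** Part (i) is the usual lattice argument [27]. Restricted to $D$, the set $\mathcal L_\lambda$ is compact in the uniform norm. The objective is continuous on it, since uniform convergence implies weak-* convergence of the derivatives.

Let $\psi_1$ be a maximizer for $Y$ and $\psi_2$ one for $Y+\nu$, and put $\Delta=(\psi_1-\psi_2)_+$. Comparison with $\psi_1\wedge\psi_2$ and $\psi_1\vee\psi_2$ gives
$$0\le\int_D\Delta\,dY\le\int_D\Delta\,d(Y+\nu)\le0.$$
So $\psi_1\wedge\psi_2$ is a maximizer for $Y$, and $\psi_1\vee\psi_2$ is one for $Y+\nu$.

Taking $\nu=0$ and using compactness gives the two extreme maximizers. General $\nu$ gives their monotonicity. Their values are semicontinuous in $Y$, hence measurable. The scaling property is immediate.

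For (ii), the lower bound follows by splitting the integral. For the upper bound, take a maximizer on $[a,b]$ and one on $[b,c]$. On $[b,b+2\lambda]$, replace the second by the linear interpolation that joins it to the first. The resulting function belongs to $\mathcal L_\lambda$, and the loss is at most $2\|Y\|_{[b,b+2\lambda]}$. ∎

**Proof of Lemma 2.2.** We work with one level set of $Y$, an idea taken from $L^1$ total variation denoising [9]. Choose $t$ strictly between the supremum and the infimum that define the ramp, such that $\{Y=t\}\cap[\alpha,\beta]$ is Lebesgue-null.

Put $A(x)=\int_\alpha^x\operatorname{sign}(Y-t)$, and let $z$ minimize $A$ on $[\alpha,\beta]$. The slope of $A$ is $-1$ on $[\alpha,\alpha+3\lambda]$ and $1$ on $[\beta-3\lambda,\beta]$. So $z$ lies between these intervals. The function $\varphi=1-(A-A(z))/\lambda$ is at most $1$ on the ramp, and at most $-2$ at its endpoints.

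Let $\psi$ be a maximizer. Put $\Delta=(\varphi-\psi)_+$ on the ramp and $\Delta=0$ elsewhere. Then $\psi+\Delta\in\mathcal L_\lambda$. Where $\Delta>0$, we have $\Delta'=-\lambda^{-1}\operatorname{sign}(Y-t)-\psi'$, so $(Y-t)\Delta'\le0$. Therefore
$$0\ge\int_D\Delta\,dY=-\int_\alpha^\beta(Y-t)\Delta'\,dx=\int_\alpha^\beta|Y-t|\,|\Delta'|\,dx .$$
It follows that $\Delta=0$, and $\psi(z)\ge\varphi(z)=1$. ∎

**Good blocks.** A *block* is an interval of $\mu$-mass $9M\lambda$, where $M$ bounds $f$ on that interval. Divide it into three intervals of equal mass; each has length at least $3\lambda$. The block is *good* if the infimum of the path $\mathbb W$ on the last third exceeds its supremum on the first third by more than $\sqrt{M\lambda}$.

By Brownian scaling, disjoint blocks are good independently, with the same absolute positive probability. A bounded good block is a ramp for $\mathbb W+y$ whenever the oscillation of $y$ on it is at most $\sqrt{M\lambda}$. The same facts hold for $B$, with Lebesgue measure and $M=1$.

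**Lemma A.1.** *Let $\lambda=1$ and $D_n\uparrow\mathbb R$. If càdlàg processes $Y_n$ converge to $B$ locally uniformly in probability, then $\psi_{D_n}[Y_n](0)\to\Psi(0)$ in probability.*

*Proof.* Fix an integer $L$ and a polynomial $h$. The convex function $t\mapsto\|B+th\,dx\|_{[-L,L]}$ is differentiable at almost every $t$. By Fubini's theorem and (T2), it is almost surely differentiable at $0$. In that case all maximizers give the same value to $\int\psi h\,dx$. Using all monomials $h$, we see that the maximizer for $B$ on $[-L,L]$ is almost surely unique.

Pass to a subsequence along which $Y_n\to B$ almost surely. Choose $L$ so that $B$ has ramps in $[-L,0]$ and in $[0,L]$. These are eventually ramps for $Y_n$, so both critics at $0$ can be computed on $[-L,L]$. Compactness, (2.2) and uniqueness finish the proof. ∎

**Proof of Theorem 3.1.** *Decay of dependence.* Let $\Psi^L(v)$ be the conditional expectation of $\Psi(v)$ given the increments on $[v-L,v+L]$, with $\Psi^0=0$. Good blocks on both sides give
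$$\|\Psi(0)-\Psi^L(0)\|_{L^2}\le Ce^{-cL}.$$
Put $\Xi=\Psi-\Psi^L$. Conditioning $\Xi_q(0)$ and $\Xi_q(v)$ on windows of radius $|v|/2$ produces independent centered variables. Hence (T3) and the Cauchy–Schwarz inequality yield
$$\sum_q|\mathrm E\,\Xi_q(0)\Xi_q(v)|\le Ce^{-c\max(L,|v|)},\qquad L\ge0. \tag{A.1}$$
In particular, $\sum_q\sigma_q^2<\infty$ and $\mathrm ET_\lambda(\phi)^2\le C\int\phi^2dx$.

*The first chaos.* Write $\Psi_1(0)=B(k)$. The tails of $k$ decay exponentially in $L^2$, so $k$ is integrable.

Let $h\ge0$ be bounded with compact support. Conditionally on the part of the noise orthogonal to $h$, Lemma 2.1 shows that $\Psi(0)$ is nondecreasing in $B(h)$. Thus $\int kh=\mathrm E[\Psi(0)B(h)]\ge0$, and $k\ge0$.

For $h=1_{[-4,4]}$, the dependence on $B(h)$ is not constant. Indeed, if $B(h)$ is large, then $[-7/2,7/2]$ is a ramp with $|z|\le1/2$, so $\Psi(0)\ge1/2$. By oddness, $\Psi(0)\le-1/2$ if $-B(h)$ is large. Therefore $\int kh>0$, and $\sigma_1=\int k>0$.

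The first chaos of $T_\lambda(\phi)$ is $B(\phi*k_\lambda)$, where $k_\lambda=\lambda^{-1}k(\cdot/\lambda)$. It converges in $L^2$ to $\sigma_1B(\phi)$.

*The higher chaoses do not vanish.* Put $\zeta_j=B(1_{[j,j+1]})$ and
$$\Gamma(\zeta_0)=\int\mathrm E[\Psi(v)\mid\zeta_0]\,dv.$$
For $v>1$, a good block in $[1,v]$ makes $\Psi(v)$ equal to a bounded odd functional of the increments on $[1,\infty)$. The same argument applies to $v<0$. So the integrand is at most $Ce^{-c|v|}$ in absolute value, and $\Gamma$ is bounded.

Since $\mathrm E[\zeta_0\Gamma(\zeta_0)]=\sigma_1>0$, the variable $\varphi(\zeta_0)=\Gamma(\zeta_0)-\sigma_1\zeta_0$ is nonzero, centered and orthogonal to the first chaos. By stationarity,
$$\frac1N\mathrm E\Big[\int_0^N(\Psi-\Psi_1)\,dv\ \sum_{j=0}^{N-1}\varphi(\zeta_j)\Big]\longrightarrow\mathrm E\varphi(\zeta_0)^2 .$$
The Cauchy–Schwarz inequality now gives $\sum_{q\ge3}\sigma_q^2\ge\mathrm E\varphi(\zeta_0)^2>0$.

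*The limit law.* By (A.1) and dominated convergence, we may replace $\tau$ by $\tau_*$. At an arbitrarily small $L^2$ cost, uniformly in $\lambda$, we may also replace $\Psi$ by $\Psi^L$ and all test functions by step functions. After Brownian rescaling, (T4) applies to the vectors
$$\Big(\int_j^{j+1}P_{\tau_*}(\Psi^L-\Psi_1^L)\,dv,\ \zeta_j\Big).$$
The two coordinates are uncorrelated at all lags, which gives independence in the limit. Letting $L\to\infty$ and using (T3) gives the stated variance. ∎

**Proof of Theorem 3.2.** By linearity, assume $g\ge0$. Passing to subsequences, assume $r\to r_*$. Write $H[Y]=\lambda^{-1/2}\int_D\psi_D[Y]g\,d\mu$. Fix $z\in\mathbb R$ and put $Y=\mathbb W+(rh-z)\mu$.

*Step 1: fluctuations.* Let $\Delta=\psi_D[Y]-\psi_\lambda^\circ$ and $e(x)=\mathrm E|\Delta(x)|$. Take a Lebesgue point $x$ of $\sqrt f$ and of $(1+|h|)f$, with $f(x)>0$. By Doob's inequality,
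$$\frac{Y(x+\lambda v)-Y(x)}{\sqrt{\lambda f(x)}}-\frac{B(x+\lambda v)-B(x)}{\sqrt\lambda}\longrightarrow0$$
in probability, locally uniformly in $v$. Brownian scaling and Lemma A.1 give $e(x)\to0$. This holds for $\mu$-almost every $x$.

By the Cauchy–Schwarz inequality, the drift has variation $o(\sqrt\lambda)$ on each block, uniformly over blocks. For $x<y$ in $D$, choose $x'$ with $F(x')=(F(x)+F(y))/2$. Outside an event of probability $Ce^{-c(F(y)-F(x))/\lambda}$, both $Y$ and $B$ have ramps in $[x,x']$ and in $[x',y]$. For $B$ we use here that $f\le M$.

When these ramps exist, $\Delta(x)$ and $\Delta(y)$ coincide with bounded functionals of the noise on opposite sides of $x'$. Hence
$$|\operatorname{Cov}(\Delta(x),\Delta(y))|\le C\min\big\{e(x),\,e(y),\,e^{-c|F(x)-F(y)|/\lambda}\big\}.$$
Use $2g(x)g(y)\le g(x)^2+g(y)^2$ and the fact that $F$ maps $\mu$ to the uniform law. This gives
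$$\operatorname{Var}\Big(\lambda^{-1/2}\int_D\Delta g\,d\mu\Big)\le C\int_Dg(x)^2\sqrt{e(x)}\,d\mu(x)\longrightarrow0 .$$
Also $T_\lambda(gf1_{D^c})\to0$ in $L^2$. Thus $H[Y]-\mathrm EH[Y]-T_\lambda(gf)\to0$ in $L^2$.

*Step 2: the mean.* By oddness, $\mathrm EH[\mathbb W]=0$. Step 1 with zero drift then gives $H[\mathbb W]-T_\lambda(gf)\to0$ in $L^2$.

By (T2), $\mathrm EH[Y]$ is the expectation of $H[\mathbb W]$ times a likelihood ratio. This ratio converges in $L^2$ to a function of $\mathbb W(r_*h-z)$ that has all moments. Theorem 3.1(ii) with $\tau=1$ and uniform integrability show that $T_\lambda^\perp$ contributes nothing in the limit. The first chaos contributes $\sigma_1\int g(r_*h-z)\sqrt f\,d\mu$. Consequently,
$$H[\mathbb W+(rh-z)\mu]-T_\lambda(gf)\longrightarrow\sigma_1\int g(r_*h-z)\sqrt f\,d\mu\quad\text{in }L^2. \tag{A.2}$$

*Step 3: the bridge.* The left side of (A.2) is monotone in $z$, and the limit is continuous. So the convergence in probability is locally uniform in $z$, and we may substitute $z=Z$. Theorem 3.1(ii) gives the claimed expansion.

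It remains to bound $H[\mathbb G+rh\mu]$ in $L^2$. Conditionally on $\mathbb G$, if this quantity is nonzero, $Z$ has the same sign with probability $1/2$. On that event, monotonicity gives $|H[\mathbb G+rh\mu]|\le|H[\mathbb W+rh\mu]|$. Hence
$$\mathrm EH[\mathbb G+rh\mu]^2\le2\,\mathrm EH[\mathbb W+rh\mu]^2=O(1).\qquad∎$$

### A.3. Proofs for Section 4

Write $\tau=\tau_n$ and $w=s\sqrt f$, and put
$$\delta=\tau\lambda,\qquad\rho=\sqrt{\delta/n},\qquad R=\frac{n^{(1-3\gamma)/2}}{\log^2n},\qquad p=\mu(|x|\ge R)=O(R^{-a}).$$
Assumption 4.3 implies $\gamma<1/4$ and $a(1-3\gamma)>4\gamma$. It follows that
$$\frac{R\log n}{n\delta}=o(\rho),\quad\frac{R}{\lambda\sqrt{n\tau}}=o(\sqrt\delta),\quad\frac1R=o(\sqrt\delta),\quad p=o(\delta),\quad\frac pR=o(\rho). \tag{A.3}$$
Note also that $\min(m,n)\ge n\tau$.

To cover outliers as well, let the observed empirical measure be $\hat\mu_n+\eta_n$, where $\eta_n$ is random and $|\eta_n|(\mathbb R)=O(n^{-1/2})$. Let $\mathbb G$ be the bridge that (T1) couples to the clean sample. Enlarge the probability space so that $\mathbb G$ has the form given in Section 3.2, and let $\mathbb G'$ be an independent copy. Let $\operatorname{Av}$ denote the uniform average over $D=D_b$, $b\in[R,2R]$. Define
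$$Y_u=\sqrt\tau\,(\mathbb G+\sqrt n\,\eta_n-u^\top s\,\mu)+\sqrt{1-\tau}\,\mathbb G',$$
$$Q_n(u)=\frac{\operatorname{Av}\mathrm E'\big(\|Y_u\|_D-\|Y_0\|_D\big)}{\tau\sqrt\lambda},\qquad S_n(u)=\frac1{\sqrt{\tau\lambda}}\operatorname{Av}\mathrm E'\int_D\psi_D[Y_u]\,s\,d\mu .$$
The function $Q_n$ is convex, and $-S_n(u)$ is a subgradient of it at $u$.

**Lemma A.2.** *Under Assumptions 4.1–4.3, $|\hat\theta_n-\theta_0|=o_{\rm P}(\sqrt\delta)$. Moreover, there are $\epsilon_n=o_{\rm P}(1)$ such that, for all $|u|\le c\sqrt n$,*
$$\Big|\frac{C_n(\theta_0+u/\sqrt n)-C_n(\theta_0)}\rho-Q_n(u)\Big|\le\epsilon_n(1+|u|)+\frac{C|u|^2}{\sqrt{n\delta}}. \tag{A.4}$$

*Proof.* Jensen's inequality gives $C_n(\theta)\ge\|\hat\mu_n+\eta_n-\mu_\theta\|$. Comparing $\hat\theta_n$ with $\theta_0$, we obtain
$$\|\mu_{\hat\theta_n}-\mu\|\le2\|\hat\mu_n+\eta_n-\mu\|+\mathrm E_m\|\hat\mu_{\theta_0,m}-\mu\|+1/n. \tag{A.5}$$
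By (2.2) on $D_R$, the right side is $O_{\rm P}(R/(\lambda\sqrt{n\tau})+p)=o_{\rm P}(\sqrt\delta)$.

The norm $\|\cdot\|$ dominates the one with parameter $\sup_n\lambda_n$, which metrizes weak convergence. Assumption 4.2 thus gives consistency. Assumption 4.1 gives $\|\mu_{\theta_0+t}-\mu\|\ge c|t|$ for small $t$. The first claim follows.

For (A.4), write $\theta=\theta_0+t$ and $\nu_\theta=\hat\mu_n+\eta_n-\hat\mu_{\theta,m}$. We make four replacements in $C_n(\theta)=\mathrm E_m\|\nu_\theta\|$.

1. Split the line at $\pm b$. By Lemma 2.1(ii), the error is at most $2|\nu_\theta|(b\le|x|\le b+2\lambda)$. After applying $\operatorname{Av}\mathrm E_m$, it is at most $CR^{-1}(O_{\rm P}(p)+n^{-1/2}+|t|)$.

2. In the two outer pieces, replace $\theta$ by $\theta_0$. Coupling the synthetic points maximally bounds the error by $|\mu_\theta-\mu|(|x|\ge R)\le C\sqrt p\,|t|+C|t|^2$. The outer pieces no longer depend on $t$.

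3. In the inner piece, apply (T1) to both samples, and replace $\mu_\theta-\mu$ by $t^\top s\,\mu$. By (2.2), the error is at most $O_{\rm P}(R\log n/(n\delta))+C|t|^2$, uniformly in $t$.

4. Replace the $\mu_\theta$-bridge of the synthetic sample by a $\mu$-bridge. To couple them, integrate the square roots of the two densities against one white noise with intensity $\mu+\mu_\theta$. Doob's inequality and Assumption 4.1 bound the expected uniform distance between the bridges by $C|t|$. By (2.2), the error is at most $CR|t|/(\lambda\sqrt m)$.

By symmetry of $\mathbb G'$, the inner piece has become $(n\tau)^{-1/2}\operatorname{Av}\mathrm E'\|Y_u\|_D$, with $u=\sqrt n\,t$. By (A.3), the total error is $o_{\rm P}(\rho)+o(\sqrt\delta)|t|+C|t|^2$. Subtract the case $t=0$ and divide by $\rho$. ∎

**Lemma A.3.** *Suppose that the conclusions of Lemma A.2 hold and that, for each fixed $u$,*
$$S_n(u)=V_n-\Sigma u+o_{\rm P}(1),$$
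*where $V_n=O_{\rm P}(1)$ and $\Sigma$ is symmetric and positive definite. Then $\sqrt n(\hat\theta_n-\theta_0)=\Sigma^{-1}V_n+o_{\rm P}(1)$.*

*Proof.* We have $Q_n(u)=-\int_0^1u^\top S_n(vu)\,dv$, with a monotone integrand. Upper and lower Riemann sums show that $Q_n(u)+u^\top V_n\to u^\top\Sigma u/2$ in probability. By (T5), the convergence is locally uniform.

Put $u_n=\Sigma^{-1}V_n$ and fix $\epsilon>0$. With probability tending to one,
$$Q_n(u)-Q_n(u_n)\ge c\epsilon|u-u_n|$$
on the sphere $|u-u_n|=\epsilon$. By convexity, the inequality also holds outside that sphere.

For $\hat u=\sqrt n(\hat\theta_n-\theta_0)$, Lemma A.2 gives $Q_n(\hat u)-Q_n(u_n)\le o_{\rm P}(1)(1+|\hat u|)$. Since $u_n=O_{\rm P}(1)$, the probability that $|\hat u-u_n|\ge\epsilon$ tends to zero. ∎

For the rest of this subsection, $\eta_n=0$. Put $H_n[Y]=\lambda^{-1/2}\operatorname{Av}\int_D\psi_D[Y]s\,d\mu$.

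**Lemma A.4.** *Let $\tau\to0$. Suppose that $H_n[\mathbb G]$ is bounded in $L^2$ and that its first chaos converges in $L^2$ to $\mathbb G(\phi)$. Then, for each fixed $u$,*
$$S_n(u)=\mathbb G(\phi)-\Big(\int\phi s^\top d\mu\Big)u+o_{\rm P}(1).$$

*Proof.* The functional $H_n$ is odd, hence centered. By (T3), $\tau^{-1/2}P_\tau H_n$ differs from the first chaos of $H_n$ by $O(\sqrt\tau)$ in $L^2$. It therefore converges in probability to $\mathbb G(\phi)$.

The variable $S_n(u)$ is this same functional evaluated at $\mathbb G-u^\top s\,\mu$. By (T2), convergence in probability is preserved under this fixed shift. ∎

**Proof of Theorem 4.4.** The remainder in Theorem 3.2 is bounded in $L^2$, so it tends to zero in $L^{3/2}$. Since the sequence $D$ there is arbitrary, the same is true after applying $\operatorname{Av}$.

Suppose first that $\tau_*>0$. Apply Theorem 3.2 to the noise $\sqrt\tau B+\sqrt{1-\tau}B'$, with $r=\sqrt\tau$, $h=-u^\top s$, and $g$ ranging over the coordinates of $s$. Taking $\operatorname{Av}\mathrm E'$ gives
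$$S_n(u)=\sigma_1\mathbb G(w)+\tau^{-1/2}P_\tau T_\lambda^\perp(sf)-\sigma_1Ju+o_{\rm P}(1).$$
Lemma A.3, Theorem 3.1(ii) and (T1) yield the expansion and the joint limit.

Suppose next that $\tau_*=0$. Theorem 3.2 shows that $H_n[\mathbb G]$ is bounded in $L^2$. It also shows that $H_n[\mathbb G]$ equals $\sigma_1\mathbb G(w)+T_\lambda^\perp(sf)$, up to a remainder that is small in $L^{3/2}$. By Hölder's inequality, the covariance of this remainder with a standard Gaussian variable is small, uniformly over such variables. So the first chaos of $H_n[\mathbb G]$ converges in $L^2$ to $\sigma_1\mathbb G(w)$. Lemmas A.4 and A.3 give the expansion with $U_n=o_{\rm P}(1)$.

Finally, if $\hat\theta_n$ is asymptotically linear, so is $U_n$. Its limit is then independent of itself, hence degenerate. Since $K$ is positive definite, Theorem 3.1(i) forces $\tau_*=0$. ∎

**Proof of Theorem 4.5.** Let $g\in L^2(\mu)$ be centered and nonzero, and put
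$$\Lambda_b(t)=\|\mathbb G+tg\mu\|_{D_b}-\|\mathbb G\|_{D_b}.$$
For $b'\ge b+2\lambda$, Lemma 2.1(ii) and (2.2) give
$$|\Lambda_{b'}(t)-\Lambda_b(t)|\le C\sup_{|x|\ge b}|\mathbb G(x)|+C|t|\int_{|x|\ge b}|g|\,d\mu .$$
The path of the bridge vanishes at $\pm\infty$. So $\Lambda_b$ converges almost surely to a convex function $\Lambda$. The same bound, with $b$ fixed and large, shows that $\Lambda(t)\to\infty$ as $|t|\to\infty$.

As in Lemma A.1, $\Lambda$ is almost surely differentiable at zero. Therefore the subgradients $\int_{D_b}\psi_{D_b}[\mathbb G]g\,d\mu$ converge almost surely, and boundedly, to $\Lambda'(0)$.

It follows that $\int\phi_{\lambda,b}\,g\,d\mu$ converges for every centered $g$. The functions $\phi_{\lambda,b}$ are uniformly bounded, and uniformly Lipschitz on $D_b$. By the Arzelà–Ascoli theorem, their centered versions converge on the support of $\mu$, and in $L^2(\mu)$, to a bounded Lipschitz function $\phi_\lambda$.

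For centered $g_1,g_2$, the function $(t_1,t_2)\mapsto\mathrm E\|\mathbb G+(t_1g_1+t_2g_2)\mu\|_D$ is smooth by (T2). Equality of its mixed derivatives at zero reads
$$\mathrm E\Big[\mathbb G(g_2)\int_D\psi_D[\mathbb G]g_1\,d\mu\Big]=\mathrm E\Big[\mathbb G(g_1)\int_D\psi_D[\mathbb G]g_2\,d\mu\Big].$$
Thus $J_\lambda$ is symmetric, and the first chaos of $\int_{D_b}\psi_{D_b}[\mathbb G]s\,d\mu$ is $\mathbb G(\phi_{\lambda,b})$.

Take $g=u^\top s$ with $u\ne0$. Conditionally on the part of $\mathbb G$ orthogonal to $g$, $\Lambda'(0)$ is a nondecreasing function of $\mathbb G(g)$. It is not constant, because $\Lambda$ tends to infinity in both directions. Hence
$$u^\top J_\lambda u=\mathrm E[\Lambda'(0)\mathbb G(g)]>0 .$$

For fixed $\lambda$, the functionals $H_n$ are uniformly bounded. Lemmas A.4 and A.3 therefore apply with $\phi=\lambda^{-1/2}\phi_\lambda$, and (T1) gives the expansion.

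Finally, let $\lambda\to0$, and let $b\to\infty$ sufficiently fast. The first-chaos calculation in the proof of Theorem 4.4 gives $\lambda^{-1/2}\phi_\lambda\to\sigma_1(w-\xi)$ in $L^2(\mu)$. Hence $\mathrm{IF}_\lambda\to\mathrm{IF}_0$. ∎

**Proof of Theorem 4.6.** Consider the image model $F_\#\mu_\theta$, whose true law is uniform on $[0,1]$. The map $F$ is injective outside a $\mu$-null set. So Assumption 4.1 holds for this model, with the same matrix $\mathcal I$. Assumption 4.2 follows from
$$\mu_\theta(F<F(x))\le\mu_\theta((-\infty,x])\le\mu_\theta(F\le F(x)).$$
Assumption 4.3 holds with $a$ large. For this model, $J=K=\mathcal I$ and $\xi=0$. It remains to compare its criterion $C_n^F$ with the rank criterion $C_n^{\rm rk}$.

Let $\zeta=\sup|F_n-F|=O_{\rm P}(n^{-1/2})$. For $v\in[0,1]$, the symmetric difference $I_v$ of $\{F_n\le v\}$ and $\{F\le v\}$ is an interval of $\mu$-mass at most $2\zeta$. For any finite signed measure $\nu$,
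$$\|(F_n)_\#\nu-F_\#\nu\|\le\frac1\lambda\min\Big\{\int_0^1|\nu(I_v)|\,dv,\ \zeta\,|\nu|(\mathbb R)\Big\}.$$

Apply the first bound to $\hat\mu_n-\hat\mu_{\theta_0,m}$. By (T1) and the modulus of continuity of Brownian motion,
$$\sup_v|(\hat\mu_n-\mu)(I_v)|=O_{\rm P}(n^{-3/4}\sqrt{\log n}).$$
Also $\mathrm E_m|(\hat\mu_{\theta_0,m}-\mu)(I_v)|\le\sqrt{2\zeta/m}$.

Apply the second bound to $\hat\mu_{\theta_0,m}-\hat\mu_{\theta,m}$, under a maximal coupling. Uniformly in $\theta\in\Theta$, we obtain
$$|C_n^{\rm rk}(\theta)-C_n^F(\theta)|\le O_{\rm P}\Big(\frac{n^{-1/4}\sqrt{\log n}}{\lambda\sqrt{n\tau}}\Big)+\frac\zeta\lambda|\mu_\theta-\mu|(\mathbb R).$$
Since $\gamma<1/6$, the first term is $o_{\rm P}(\rho)$, and $\zeta/\lambda=o_{\rm P}(\sqrt\delta)$.

This adds $o_{\rm P}(\sqrt\delta)$ to (A.5) and preserves (A.4). So both conclusions of Lemma A.2 hold for the rank estimator, with the function $Q_n$ of the image model. The proof of Theorem 4.4 now applies unchanged. ∎

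### A.4. Proofs for Section 5

We first compute the response of the critic at a single point.

**Lemma A.5.** *Under the hypotheses common to both parts of Theorem 5.2, let $D=D_b$ with $b\in[R,2R]$. Let $y=y_n$ be deterministic càdlàg functions with $\sup|y|=o(\lambda^{3/4})$. Then*
$$\sup_{x\in\mathbb R}\Big|\lambda^{-1/2}1_D(x)\,\mathrm E\big[\psi_D[\mathbb G+y](x)\,\mathbb G(s)\big]-\sigma_1w(x)\Big|\longrightarrow0 .$$

*Proof.* It suffices to consider an arbitrary sequence $x=x_n$. Since $f$ is Lipschitz,
$$|f(x')^2-f(x)^2|\le C|F(x')-F(x)|,\qquad f(x)^2\le C\min\{F(x),1-F(x)\}. \tag{A.6}$$
As $p=o(\lambda)$, we have $f<\sqrt\lambda$ outside $D$ for large $n$. By Assumption 5.1, $w\to0$ uniformly on $\{f<\sqrt\lambda\}$. So we may assume $x\in D$.

Put $\bar f=\max\{f(x),\sqrt\lambda\}$ and
$$A=\{x'\in D:|F(x')-F(x)|\le\lambda^{3/4}\bar f\},\qquad \pi=\mu(A)=O(\lambda^{3/4}).$$
By (A.6), $f\le2\bar f$ on $A$. Starting from $x$, divide $A$ in both directions into blocks $\mathcal B_j$, $j=\pm1,\pm2,\dots$, with $2\bar f$ in place of $M$. The last block on each side may be incomplete.

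Good blocks are ramps for $\mathbb W+y$, because $\sqrt{\bar f\lambda}\ge\lambda^{3/4}$. On each side of $x$, either $A$ reaches the end of $D$ or it contains at least $c\lambda^{-1/4}$ blocks.

The increments of $\mathbb G$ on $A$ have density
$$(1-\pi)^{-1/2}\exp\{-\mathbb W(1_A)^2/(2-2\pi)\}$$
with respect to those of $\mathbb W$. This density is at most $2$ and equals $1+O(\pi)$ in $L^2$. In particular, the critics of $\mathbb G+y$ on $D$ and on $A$ agree at $x$, outside an event of probability $Ce^{-c\lambda^{-1/4}}$.

Given the increments on $A$, the conditional mean of $\mathbb G(s1_{A^c})$ is $\mathbb G(1_A)\int_As\,d\mu/(1-\pi)$, which is $O(\pi)$ in $L^2$. Combining these facts,
$$\mathrm E\big[\psi_D[\mathbb G+y](x)\,\mathbb G(s)\big]=\sum_j\mathrm E\big[\psi_A[\mathbb W+y](x)\,\mathbb W(s1_{\mathcal B_j})\big]+O(\lambda^{3/4}). \tag{A.7}$$
A good block between $x$ and $\mathcal B_j$ makes the critic at $x$ equal to a bounded variable independent of the noise on $\mathcal B_j$. So the $j$-th term has norm at most $Ce^{-c|j|}\|s1_{\mathcal B_j}\|_{L^2(\mu)}$.

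If $f(x)<\sqrt\lambda$, then $\mu(\mathcal B_j)\le18\lambda^{3/2}$. Hölder's inequality gives, uniformly in $j$,
$$\|s1_{\mathcal B_j}\|_{L^2(\mu)}\le\mu(\mathcal B_j)^{1/3}\|s1_{\mathcal B_j}\|_{L^6(\mu)}=o(\sqrt\lambda).$$
This settles that case.

If $f(x)\ge\sqrt\lambda$, then (A.6) shows that $A$ does not reach the ends of $D$, and that $f/f(x)\to1$ uniformly on $A$. Complete blocks have length $(18+o(1))\lambda$, and $\|s1_{\mathcal B_j}\|_{L^2(\mu)}=O(\sqrt\lambda)$ because $w$ is bounded.

Rescale around $x$ as in the proof of Theorem 3.2. The rescaled $y$ tends to zero, so Lemma A.1 applies. By uniform continuity of $w$, the terms of (A.7) with $|j|\le L$ sum to
$$\sqrt\lambda\,\Big(w(x)\int_{-18L}^{18L}k+o(1)\Big).$$
The remaining terms contribute $O(\sqrt\lambda\,e^{-cL})$. Let $L\to\infty$ and use $\int k=\sigma_1$. ∎

**Proof of Theorem 5.2(i).** Let $\eta_n=n^{-1}\sum_{i\in O}(\delta_{\tilde X_i}-\delta_{X_i})$, where $\delta_x$ is the unit mass at $x$. Write $Y_u^v$ for $Y_u$ with $v\eta_n$ in place of $\eta_n$, and $S_n^0$ for $S_n$ without outliers. Differentiating (T2) gives
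$$\mathrm E'\int_D\psi_D[Y_u^v]\,s\,d\mu=(1-\tau)^{-1/2}\,\mathrm E'\big[\|Y_u^v\|_D\,\mathbb G'(s)\big].$$
The convex function $v\mapsto\|Y_u^v\|_D$ has subgradient $\sqrt{\tau n}\int_D\psi_D[Y_u^v]\,d\eta_n$. Therefore
$$S_n(u)-S_n^0(u)=\sqrt{\frac n{1-\tau}}\operatorname{Av}\int_0^1\!\!\int_D\lambda^{-1/2}\,\mathrm E'\big[\psi_D[Y_u^v](x)\,\mathbb G'(s)\big]\,d\eta_n(x)\,dv .$$

Conditionally on $\mathbb G$ and $\eta_n$, we have $Y_u^v=\sqrt{1-\tau}\,(\mathbb G'+y)$. Here $\sup|y|=O_{\rm P}(\sqrt\tau)=o_{\rm P}(\lambda^{3/4})$, uniformly in $v$. Lemma A.5 holds along arbitrary sequences of $b$ and $y$, hence uniformly in them. Since $\sqrt n\,|\eta_n|(\mathbb R)$ is bounded,
$$S_n(u)-S_n^0(u)=\sigma_1\sqrt n\int w\,d\eta_n+o_{\rm P}(1).$$
The proof of Theorem 4.4 gave $S_n^0(u)=\sigma_1\mathbb G(w)-\sigma_1Ju+o_{\rm P}(1)$. Lemma A.3 and (T1) complete the proof. ∎

**Proof of Theorem 5.2(ii).** Here $\tau=1$. We place the outliers where the critic is nearly undecided.

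Choose a compact interval $E$ of positive length on which $f$ and the first coordinate $s_1$ of $s$ are positive. It exists because $s_1\sqrt f$ is continuous and $s_1$ is centered and nonzero. Fix $A>0$ and $L>2$, and put $\epsilon=L^{-2}$. Let $y_0$ be the continuous function on $[-10,10]$ that equals $-40\epsilon v$ on $[-3,3]$ and has slope $1$ elsewhere.

Pack $E$ with disjoint cells of length $20\lambda$. Call a cell with center $x$ *pivotal* if
$$\sup_{|v|\le10}\big|\lambda^{-1/2}(\mathbb W(x+\lambda v)-\mathbb W(x))-y_0(v)\big|\le\epsilon .$$
These events are independent. Their probabilities are bounded below, because Wiener measure has full support and $f$ is continuous and positive on $E$. So, with probability tending to one, we can select $\lceil L\lambda^{-1/2}\rceil$ pivotal cells.

Move $\lceil400\epsilon\sqrt{n\lambda}\rceil$ observations to the center of each selected cell, using the smallest observations of the sample. This creates $(400/L+o(1))\sqrt n$ outliers.

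*Effect in one cell.* We work in the rescaled variable $v$. With probability tending to one, the rescaled path of $\mathbb G-u^\top s\,\mu$ is within $2\epsilon$ of $y_0$, for all selected cells and all $|u|\le A+1$. Then $[-10,-3]$ and $[3,10]$ are ramps. If $\Delta$ is $2$-Lipschitz and supported in $[-2,2]$, the deviation from $y_0$ changes its integral by at most $16\epsilon$.

Before contamination, compare the critic $\psi$ with $\psi\wedge(|v|-1)$. Their difference $\Delta\ge0$ satisfies $\int\Delta\ge\Delta(0)^2/2$. Optimality gives $20\epsilon\Delta(0)^2\le16\epsilon$, so $\psi(0)=\Delta(0)-1<0$.

After contamination, there is an atom of rescaled mass at least $400\epsilon$ at $0$. Compare the new critic $\psi$ with $\psi\vee(1-|v|)$. Their difference $\Delta\ge0$ satisfies $\int\Delta\le4$. Optimality gives $400\epsilon\Delta(0)\le176\epsilon$, so $\psi(0)>1/2$.

By monotonicity and the Lipschitz bound, the atom raises $\int\psi\,dx$ by at least $\lambda/8$. Because of the two ramps, it changes nothing outside the cell.

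*Total effect.* With probability tending to one, the removed observations lie in $\{F\le\lambda\}$. Their removal affects the critic only up to the next good block, that is, on a set of $\mu$-mass $O_{\rm P}(\lambda)$. By the Cauchy–Schwarz inequality, this changes $S_n$ by $o_{\rm P}(1)$. Hence, uniformly in $|u|\le A+1$,
$$S_{n,1}(u)\ge S_{n,1}^0(u)+\frac L8\min_E(s_1f)-o_{\rm P}(1).$$

Without outliers, $Q_n$ is $O_{\rm P}(1)$ uniformly on compact sets, by the proofs of Lemma A.3 and Theorem 4.4. The same is then true of its subgradients $-S_n^0$.

Let $e_1$ be the first coordinate vector. For $L$ large, with probability as close to one as we wish, we get $Q_n(u+e_1)\le Q_n(u)-1$ for all $|u|\le A$. By (A.4), this excludes $\sqrt n\,|\hat\theta_n-\theta_0|\le A$, outside an event of vanishing probability. A diagonal choice with $A,L\to\infty$ slowly proves the claim. ∎

**Proof of Proposition 5.3.** Inequality (A.5) holds for any $\eta_n$, and here $|\eta_n|(\mathbb R)\le2\varepsilon$. Thus $\|\mu_{\hat\theta_n}-\mu\|\le4\varepsilon+o_{\rm P}(1)$. As $\lambda\downarrow0$, $\|\mu_\theta-\mu\|$ increases to $2\,\mathrm{TV}(\mu_\theta,\mu)$. By Dini's theorem, the convergence is uniform on $\Theta$. This proves the first claim.

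For ranks, let $\tilde F_n$ be the contaminated empirical distribution function, and put $\nu=\mu_{\hat\theta_n^{\rm rk}}-\mu$. Apply the argument for (A.5) to the seminorm $\|(\tilde F_n)_\#\,\cdot\,\|$. The sampling terms are $O_{\rm P}(1/(\lambda\sqrt{n\tau}))=o_{\rm P}(1)$, so $\|(\tilde F_n)_\#\nu\|\le4\varepsilon+o_{\rm P}(1)$.

The increments of $\tilde F_n$ dominate those of $n^{-1}\sum_{i\in I}1\{X_i\le\cdot\}$. The latter function is uniformly within $o_{\rm P}(\lambda)$ of $(|I|/n)F$. Hence
$$\|((1-\varepsilon)F)_\#\nu\|\le4\varepsilon+o_{\rm P}(1).$$
The map $F$ only collapses countably many intervals on which $\mu$ vanishes. It therefore preserves $\mathrm{TV}(\mu_\theta,\mu)$, and Dini's theorem concludes the proof as before. ∎
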